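# THE RATES OF ASYMPTOTIC SOLVABILITY OVER CONES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Dual pairs of linear programs over closed convex cones in $R^n$ are classified by the rates at which they can be solved asymptotically. To each problem and each level of its objective we attach a function which measures how large a point must be in order to reach that level with a small error. Theorem 1 determines, up to a bounded factor at each level, all families of such functions that occur. It also shows that each family occurs with four variables and two equations. For semialgebraic cones the functions are comparable to powers. Theorem 2 lists the possible exponents and realizes all of them by second-order cone programs and by semidefinite programs.

The starting point is the classification of Ben-Israel, Charnes and Kortanek [1], [2], which rests on Duffin's theorem [5]. Their states depend only on which of our functions are bounded and which are $o(t)$, and their classification follows from the present one. Later refinements concern attainment and duality gaps [7], [8], and the limits of optimal values when both problems are perturbed [12], [13]. Quantitative relations between a problem and its dual appear in the approximate Farkas lemmas of [11], [8] and in Freund's estimates for level sets [6]; Lemmas 1 and 2 are of this familiar kind. The contribution here is a set of relations that is proved complete, including the case where both problems are inconsistent. Our functions are modelled on Peetre's $K$-functional [4]. The plan of transference inequalities followed by a converse is borrowed from the parametric geometry of numbers [10].

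## 0. Notations and preliminaries

Let $C\subset R^n$ be a closed convex cone, $C^*$ its dual cone, and $A\in R^{m\times n}$, $b\in R^m$, $c\in R^n$. Norms are Euclidean. The *pair* under study is

(I) $\ \sup\,(c,x)$ subject to $Ax=b,\ x\in C$,

(II) $\ \inf\,(b,y)$ subject to $A^Ty-c\in C^*$.

For $t\ge1$ put

$$P_\gamma(t)=\min_{x\in C}\max\{1,\ \|x\|,\ t\|Ax-b\|,\ t(\gamma-(c,x))\},\qquad -\infty\le\gamma<\infty, \tag{1}$$

$$D_\gamma(t)=\min_{y}\max\{1,\ \|y\|,\ t\operatorname{dist}(A^Ty-c,C^*),\ t((b,y)-\gamma)\},\qquad -\infty<\gamma\le\infty. \tag{2}$$

We write $F=P_{-\infty}$ and $G=D_\infty$. These two functions involve the constraints only.

A *rate* is a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$ with $\varphi(t)/t$ nonincreasing. Every rate satisfies

$$\varphi(t)\le(1+t/r)\,\varphi(r)\qquad(r,t\ge1). \tag{3}$$

The sign $\lesssim$ means $\le$ up to a constant factor, and $\asymp$ means $\lesssim$ in both directions. The factor may depend on the data and on a fixed level $\gamma$, but not on $t$. To compare two rates it suffices to consider large $t$.

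DEFINITION. A *profile* is a family of rates $P_\gamma$, $D_\gamma$, indexed as in (1) and (2), with $P_\gamma$ nondecreasing and $D_\gamma$ nonincreasing in $\gamma$. Two profiles are *equivalent* if corresponding members, $F$ and $G$ included, are related by $\asymp$. The functions (1), (2) form a profile, whose equivalence class is the *rate state* of the pair.

By compactness, $P_\gamma$ is bounded iff some feasible $x$ has $(c,x)\ge\gamma$. Also $P_\gamma(t)/t$ decreases to $\inf_{x\in C}\max\{\|Ax-b\|,\gamma-(c,x)\}$. The notions of [1] therefore read as follows. Problem (I) is

- CONS (consistent) if $F$ is bounded, and INC otherwise;
- AC (asymptotically consistent) if $F=o(t)$, and SINC otherwise;
- when AC: PAC (properly AC) if $P_\gamma=o(t)$ for some real $\gamma$, and IAC otherwise;
- when CONS: UBD (unbounded) if every $P_\gamma$ is bounded, and BD otherwise;
- when PAC: AUBD (asymptotically UBD) if every $P_\gamma$ is $o(t)$, and ABD otherwise.

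The same holds for (II), with $G$ and $D_\gamma$.

In order to argue by symmetry, we prove Lemmas 1, 2, 6 and 7 in a slightly wider setting. Let $E\subset R^m$ be a closed convex cone and $\rho(x,\tau)=\operatorname{dist}(\tau b-Ax,E)$, a sublinear function. Replace $\|Ax-b\|$ by $\rho(x,1)$ in (1), and restrict $y$ to $E^*$ in (2). Our case is $E=\{0\}$. The substitution

$$(A,b,c,C,E,\gamma)\to(-A^T,-c,-b,E^*,C^*,-\gamma)$$

interchanges $P$ and $D$.

**LEMMA 1.** *$D_\gamma(t)=\max\{1,\,tH_\gamma(t)\}$, where*

$$H_\gamma(t)=\max\{(c,x)-\gamma\tau:\ x\in C,\ \tau\ge0,\ \|x\|+\tau+t\rho(x,\tau)\le1\}. \tag{4}$$

*For $\gamma=\infty$ one takes $\tau=0$ and omits $\gamma\tau$.*

PROOF. We have $\operatorname{dist}(z,C^*)=\max\{-(z,x):x\in C,\ \|x\|\le1\}$. So the largest of the last three entries in (2) is the maximum of

$$(y,\ u+t(\tau b-Ax))+t((c,x)-\gamma\tau)$$

over $x\in C$, $\tau\ge0$, $\|u\|+\|x\|+\tau\le1$. This set is compact and convex, and the function is affine in $y$ and in $(u,x,\tau)$. By the minimax theorem [9, Corollary 37.3.2] we may take the infimum over $y\in E^*$ first. The first term has infimum $0$ if $u+t(\tau b-Ax)\in E$, and $-\infty$ otherwise. The least norm of such a $u$ is $t\rho(x,\tau)$. □

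**LEMMA 2.** *For all real $\delta<\gamma$ and all $t\ge1$,*

$$(\gamma-\delta)\,t\le4P_\gamma(t)D_\delta(t). \tag{5}$$

PROOF. Let $x$ and $y$ attain $P=P_\gamma(t)$ and $D=D_\delta(t)$. Then

$$(c,x)-(b,y)=-(A^Ty-c,x)-(y,b-Ax)\le 2PD/t .$$

Add $\gamma-(c,x)\le P/t$ and $(b,y)-\delta\le D/t$, and use $P,D\ge1$. □

## 1. The rate states

DEFINITION. A profile is *admissible* if there is $K\ge1$ such that the following hold for all real $\delta<\gamma$ and all $t\ge1$.

(R1) $\ (\gamma-\delta)t\le K\,P_\gamma(t)D_\delta(t)$.

(R2) $\ (P_\gamma(t)-P_\delta(t))\,D_\gamma(t)\le K(\gamma-\delta)t\ $ and $\ (D_\delta(t)-D_\gamma(t))\,P_\delta(t)\le K(\gamma-\delta)t$.

(R3) $\ P_0(t)D_0(t)\le Kt\,\min\{F(D_0(t)),\ G(P_0(t))\}$.

(R4) If $F$ is bounded, so is $P_\gamma$ for some real $\gamma$. If $G$ is bounded, so is $D_\gamma$ for some real $\gamma$.

**THEOREM 1.** *The profile of every pair* (I), (II) *is admissible. Conversely, every admissible profile is equivalent to the profile of a pair with $n=4$ and $m=2$.*

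For semialgebraic cones the list can be written out. An *index pair* consists of a nondecreasing function $p$ on $[-\infty,\infty)$ and a nonincreasing function $q$ on $(-\infty,\infty]$. Each is required to take finitely many values, all rational and in $[0,1]$. We put $p_*=p(-\infty)$ and $q_*=q(\infty)$. The problems *have indices* $(p,q)$ if $P_\gamma\asymp t^{p(\gamma)}$ and $D_\gamma\asymp t^{q(\gamma)}$ for all $\gamma$, the infinite levels included.

DEFINITION. (i) An index pair is of the *first kind* if:

- $p(\gamma)+q(\gamma)=1$ at each real $\gamma$ where both functions are continuous;
- $p(\gamma)+q(\gamma)<1$ at each other real $\gamma$;
- if $p_*=0$ then $p$ has a real zero, and if $q_*=0$ then $q$ has a real zero.

(ii) It is of the *second kind* if $p$ and $q$ are constant on $R$ and these constants satisfy

$$0<p+q-1\le\min\{p_*\,q,\ q_*\,p\}.$$

Let $\Lambda=\{\xi\in R^3:\xi_1,\xi_3\ge0,\ \xi_2^2\le2\xi_1\xi_3\}$. This is the circular cone used for the examples of [1].

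**THEOREM 2.** *Every pair over a semialgebraic closed convex cone has indices. For an index pair the following are equivalent:*

(a) *it occurs over some semialgebraic closed convex cone;*

(b) *it occurs over such a cone in $R^4$, with $m=2$;*

(c) *it occurs over some finite product $\Lambda\times\dots\times\Lambda$;*

(d) *it occurs over the cone of positive semidefinite matrices of some order;*

(e) *it is of the first or of the second kind.*

The table sorts these index pairs into the classical states by the dictionary of §0. States 1–10 are numbered as the examples of [1]. State 11 is missing from [1], although the direct sum of its Examples 2 and 5 lies in it (compare the erratum [2]); we do not claim it as new. Here $p_-$ and $p_+$ are the least and greatest values of $p$ on $R$.

| State | (I) | (II) | Kind | Indices |
|---|---|---|---|---|
| 1 | CONS, ABD | CONS, ABD | first | $p_-=0,\ p_+=1$ |
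| 2 | INC, ABD | BD, AUBD | first | $0<p_-<p_+=1$ |
| 3 | IAC | UBD | first | $p_-=1,\ 0<p_*<1$ |
| 4 | SINC | UBD | first | $p_*=1$ |
| 5 | BD, AUBD | INC, ABD | first | $0=p_-<p_+<1$ |
| 6 | SINC | INC, AUBD | second | $p_*=1,\ 0<q=q_*<1$ |
| 7 | UBD | IAC | first | $p_+=0,\ 0<q_*<1$ |
| 8 | UBD | SINC | first | $q_*=1$ |
| 9 | INC, AUBD | SINC | second | $q_*=1,\ 0<p=p_*<1$ |
| 10 | SINC | SINC | second | $p_*=q_*=1$ |
| 11 | INC, AUBD | INC, AUBD | first | $0<p_-\le p_+<1$ |
| 11 | INC, AUBD | INC, AUBD | second | $p<1,\ q<1$ |

The two theorems are proved together. Part 1 constructs a pair for every listed state, and Part 2 shows that there are no others.

### PROOF. *Part 1. The possible states*

Write $\Pi_\gamma(t)=P_\gamma(t)D_\gamma(t)/t$.

**LEMMA 3.** *Consider an admissible profile, a real $\gamma$ and a fixed argument $t$. If $|\delta-\gamma|\le\Pi_\gamma/(2K)$, then*

$$P_\delta\le2P_\gamma,\qquad D_\delta\le2D_\gamma,\qquad \Pi_\delta\ge\Pi_\gamma/2 .$$

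*Moreover*

$$\Pi_\gamma\le4K\max\{|\gamma|,\ \min\{F(D_\gamma),G(P_\gamma)\}\}. \tag{6}$$

PROOF. Let $\delta<\gamma$; the other case is symmetric. Here $K(\gamma-\delta)t\le P_\gamma D_\gamma/2$. The first half of (R2) gives $P_\delta\ge P_\gamma/2$, and the second half then gives $D_\delta\le2D_\gamma$. Monotonicity in the level completes the first assertion.

If $\Pi_\gamma\le2K|\gamma|$, then (6) is clear. Otherwise we may take $\delta=0$, and (R3) gives

$$\Pi_\gamma\le2\Pi_0\le2K\min\{F(2D_\gamma),G(2P_\gamma)\}.$$

Since $\varphi(2r)\le2\varphi(r)$ for every rate, (6) follows. □

All examples use one program. Let $\Gamma$ be a nonempty bounded set of points $(s,w,e)$ with $0\le s\le 1$ and $0\le e\le1$. Let $C\subset R^4$ be the closed convex cone generated by $\Gamma\times\{1\}$, and consider

$$\sup x_2\quad\text{subject to}\quad x_1=1,\quad x_3=0,\quad x\in C. \tag{7}$$

The profile of this pair is marked with tildes. Put

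$$h_\delta(t)=\sup_\Gamma\frac{t(w-\delta s)_+}{1+te},\qquad g(t)=\sup_\Gamma\frac{t\,w_+}{1+t(s+e)},\qquad f(t)=\sup_\Gamma\frac{s}{1+te}.$$

Each quotient is called the *contribution* of the point to the supremum.

**LEMMA 4.** *There is $L$, depending only on $\Gamma$, such that for all $t\ge1$:*

(i) *$h_\delta/L\le\tilde D_\delta\le1+|\delta|+h_\delta$ for every real $\delta$;*

(ii) *$g/L\le\tilde G\le1+2g$;*

(iii) *$1/\tilde F\le2f+1/t$;*

(iv) *$\tilde P_\delta\le L(1+te)/s$ whenever $(s,w,e)\in\Gamma$, $s>0$ and $-\infty\le\delta\le w/s$.*

PROOF. The linear inequalities

$$t(x_2-\delta x_1)\le h_\delta\,(x_4+tx_3),\qquad tx_2\le g\,(x_4+tx_1+tx_3),\qquad x_1\le f\,(x_4+tx_3)$$

hold on the generators, and hence on $C$. In (4) we have $x_4+tx_3\le1$ and $|x_1-\tau|\le1/t$. This gives the upper bounds in (i) and (ii). For the lower bounds, take $x=(s,w,e,1)$ with $\tau=s$ or $\tau=0$ respectively, and scale $(x,\tau)$ to satisfy the constraint in (4).

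If $x$ attains $\tilde F$, then $1-\tilde F/t\le x_1\le2f\tilde F$, which is (iii). For (iv) insert $(s,w,e,1)/s$ in (1). □

**Example 1** (*an arbitrary admissible profile*). For each real $\delta$ choose $0<\omega_\delta\le1$ with $\omega_\delta(|\delta|+D_\delta(1))\le1$. If $G$ is unbounded, require also that $G(1/\omega_\delta)\ge|\delta|$. Let $\Gamma$ consist of the following points, where $r\ge1$, $\delta\in R$ and always $e=1/r$:

$$s=\frac{\omega_\delta}{P_\delta(r)},\qquad w=s\Big(\delta+\frac{\Pi_\delta(r)}K\Big)=\delta s+\frac{\omega_\delta D_\delta(r)}{Kr}; \tag{8}$$

$$s=0,\qquad w=G(r)/r; \tag{9}$$

$$s=1/F(r),\qquad w=-1\qquad\text{(only if $F$ is unbounded)}. \tag{10}$$

This set is bounded. We show that the profile of (7) is equivalent to the given one.

*The real levels.* Fix $\gamma$. The point (8) with $\delta=\gamma$ and $r=t$ gives $\tilde P_\gamma\lesssim P_\gamma$ and $\tilde D_\gamma\gtrsim D_\gamma$, by Lemma 4. For the opposite inequalities put

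$$\theta=\Pi_\gamma(t)/(8K),\qquad \gamma'=\gamma-\theta .$$

We claim that

$$\tilde D_{\gamma'}(t)\lesssim D_\gamma(t). \tag{11}$$

The points (8) satisfy

$$w-\gamma's\le(K+1)D_{\gamma'}(r)/r. \tag{12}$$

Indeed, if $\delta>\gamma'$, then (R1) gives $(\delta-\gamma')/P_\delta(r)\le KD_{\gamma'}(r)/r$, and $D_\delta\le D_{\gamma'}$. If $\delta\le\gamma'$, then (R2) gives

$$\frac{\delta-\gamma'}{P_\delta(r)}+\frac{D_\delta(r)}{Kr}\le\frac{D_{\gamma'}(r)}{Kr}.$$

The points (9) also satisfy (12), since $G\le D_{\gamma'}$. By (3) and Lemma 3, all these points contribute to $h_{\gamma'}(t)$ at most $(K+1)D_{\gamma'}(t)\le2(K+1)D_\gamma(t)$.

If the points (10) are present, fix $r_0$ with $F(r_0)\ge2|\gamma|$, and put $r_1=\max\{r_0,D_\gamma(t)\}$. By (6), $\theta\le F(r_1)/2$, so that $|\gamma'|\le F(r_1)$. Thus $w-\gamma's\le F(r_1)/F(r)-1$, which is positive only for $r<r_1$. The contribution is then at most

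$$rF(r_1)/F(r)\le r_1\lesssim D_\gamma(t).$$

Finally $|\gamma'|\le|\gamma|+P_\gamma(1)D_\gamma(t)$, and Lemma 4(i) proves (11).

From (11) we get $\tilde D_\gamma\le\tilde D_{\gamma'}\lesssim D_\gamma$. From (5) and (11) we get $\tilde P_\gamma\ge\theta t/(4\tilde D_{\gamma'})\gtrsim P_\gamma$.

*The function $F$.* Every point has $s\le1/F(r)$. So $f\le1/F$ by (3), and $\tilde F\gtrsim F$ by Lemma 4(iii). If $F$ is unbounded, the point (10) with $r=t$ gives $\tilde F\lesssim F$. If $F$ is bounded, (R4) gives a real $\gamma$ with $\tilde F\le\tilde P_\gamma\lesssim1$.

*The function $G$.* The point (9) with $r=t$ gives $\tilde G\gtrsim G$. If $G$ is bounded, (R4) gives a real $\gamma$ with $\tilde G\le\tilde D_\gamma\lesssim1$.

Suppose $G$ is unbounded. For a point (8), both $|\delta|$ and $G(P_\delta(r))$ are at most $G(1/s)$. Hence $w\le5sG(1/s)$ by (6). Its contribution to $g(t)$ is at most

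$$5G(1/s)\,\frac{ts}{1+ts}\le5G(t),$$

by (3). The points (9) contribute at most $G(t)$, and the points (10) nothing. So $\tilde G\lesssim G$. This proves the converse part of Theorem 1. □

In the next two examples an index pair is given, and $\Gamma$ is a finite union of compact convex semialgebraic sets. The cone $C$ is then semialgebraic. The condition $0\le e\le1$ is understood, and $\xi^0=1$ for all $\xi\ge0$. We use repeatedly

$$\frac{\xi^a}{1+t\xi}\le t^{-a}\qquad(\xi\ge0,\ 0\le a\le1). \tag{13}$$

In both examples $\Gamma$ includes

$$X=\{s=0,\ 0\le w\le e^{1-q_*}\}\quad\text{and, if } p_*>0,\quad Y=\{0\le s\le e^{p_*},\ w=-1\}.$$

Every point of $\Gamma$ will satisfy

$$s\le e^{p_*},\qquad w\lesssim(s+e)^{1-q_*}. \tag{14}$$

Lemma 4, (13), (14) and the points of $X$ and $Y$ with $e=1/t$ then give $\tilde G\asymp t^{q_*}$, and also $\tilde F\asymp t^{p_*}$ if $p_*>0$. If $p_*=0$, the index pair is of the first kind and $p$ has a real zero $\gamma$. In that case $\tilde F\asymp1$ will follow from $\tilde F\le\tilde P_\gamma$. So only the real levels remain to be checked.

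**Example 2** (*the first kind*). Let $\gamma_1<\dots<\gamma_k$, $k\ge0$, be the real points where $p$ or $q$ is discontinuous. Let $\mu_0,\dots,\mu_k$ be the values of $p=1-q$ on the complementary intervals. With $\alpha_j=p(\gamma_j)$ and $\beta_j=1-q(\gamma_j)$ we have

$$p_*\le\mu_0,\qquad \mu_{j-1}\le\alpha_j<\beta_j\le\mu_j,\qquad \mu_k\le1-q_* .$$

Put $\lambda_j=(1-\beta_j)/(1-\alpha_j)\in[0,1)$. Complete $\Gamma$ with the sets

$$U_j=\{0\le s\le e^{\alpha_j},\ \ 0\le w-\gamma_js\le s^{\lambda_j}e^{1-\lambda_j}\},$$

$$V_j=\{0\le s\le e^{\mu_{j-1}},\ \ s^{1+\beta_j-\alpha_j}\le\gamma_js-w\le1\},$$

$$W=\{0\le s\le e^{\mu_k},\ \ 0\le w\le\min\{e^{\mu_k},s^{1-q_*}\}\},$$

where $j=1,\dots,k$. On $U_j$ and $V_j$ we have $w\lesssim s+e$, so (14) holds throughout $\Gamma$. On $U_j$ we also have $w-\gamma_js\le e^{\beta_j}$.

First apply Lemma 4 to the following points, with $e=1/t$ and a sufficiently small constant $\varepsilon>0$.

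- The point $s=t^{-\alpha_j}$, $w=\gamma_js+t^{-\beta_j}$ of $U_j$ gives $\tilde P_{\gamma_j}\lesssim t^{\alpha_j}$ and $\tilde D_{\gamma_j}\gtrsim t^{1-\beta_j}$.
- For $\gamma<\gamma_j$, the point $s=\varepsilon t^{-\mu_{j-1}}$, $w=\gamma_js-s^{1+\beta_j-\alpha_j}$ of $V_j$ gives $\tilde P_\gamma\lesssim t^{\mu_{j-1}}$.
- If $q_*>0$, the point $s=\varepsilon t^{-\mu_k}$, $w=|\gamma|s$ of $W$ gives $\tilde P_\gamma\lesssim t^{\mu_k}$ for any real $\gamma$. If $q_*=0$, then $\mu_k=1$ and this bound is trivial.

Thus $\tilde P_\gamma\lesssim t^{p(\gamma)}$ for every real $\gamma$.

Next fix $\gamma$. Put $\theta=t^{\alpha_i-\beta_i}$ if $\gamma=\gamma_i$, and $\theta=0$ if $\gamma$ is none of the $\gamma_i$. We bound the contributions to $h_{\gamma-\theta}(t)$ for large $t$. Write $\nu=w-(\gamma-\theta)s$.

- On $X$, on $W$, and on $U_j,V_j$ with $\gamma_j>\gamma$, both $s$ and $w_+$ are $\lesssim e^{1-q(\gamma)}$. The contribution is $\lesssim t^{q(\gamma)}$ by (13).
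- If $\gamma_j<\gamma$, then $\gamma-\theta-\gamma_j\ge\varepsilon$ for a constant $\varepsilon>0$. So $\nu\le0$ on $V_j$. On $U_j$, Young's inequality gives $\nu\le s^{\lambda_j}e^{1-\lambda_j}-\varepsilon s\lesssim e$. The contribution is bounded.
- On $Y$, $\nu>0$ forces $e^{p_*}\ge1/(|\gamma|+1)$. The contribution is bounded.
- If $\gamma=\gamma_i$, then $\nu\le e^{\beta_i}+\theta e^{\alpha_i}$ on $U_i$, which contributes at most $2t^{1-\beta_i}$. On $V_i$ we have $\nu\le s(\theta-s^{\beta_i-\alpha_i})$. This is positive only for $s<1/t$, and so contributes at most $1$.

Hence $\tilde D_\gamma\le\tilde D_{\gamma-\theta}\lesssim t^{q(\gamma)}$.

The missing lower bounds come from (5). At $\gamma=\gamma_i$ it gives $\tilde P_\gamma\gtrsim\theta t/t^{1-\beta_i}=t^{\alpha_i}$. At a point of continuity it gives, for small fixed $\varepsilon$,

$$\tilde P_\gamma\gtrsim t/\tilde D_{\gamma-\varepsilon}\gtrsim t^{p(\gamma)},\qquad \tilde D_\gamma\gtrsim t/\tilde P_{\gamma+\varepsilon}\gtrsim t^{q(\gamma)}.\qquad\square$$

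**Example 3** (*the second kind*). Let $\kappa=p+q-1>0$. Then $p$, $q$, $p_*$ and $q_*$ are all positive. Complete $\Gamma$ with the single set

$$Z=\{0\le s\le e^p,\ \ 0\le w\le s^{(1-q)/p}\}.$$

The hypothesis $\kappa\le q_*p$ says that $(1-q)/p\ge1-q_*$, so (14) holds. The point $(t^{-p},t^{q-1},1/t)$ of $Z$ has $w/s=t^\kappa\to\infty$. It gives $\tilde P_\gamma\lesssim t^p$ and $\tilde D_\gamma\gtrsim t^q$ for every real $\gamma$.

Put $\theta=t^\kappa$ and consider $h_{-\theta}(t)$. On $X$ and $Z$ we have $w+\theta s\le e^{1-q}+\theta e^p$, which contributes at most $2t^q$. On $Y$ the number $\theta s-1$ is positive only if $e>\theta^{-1/p_*}$. The contribution is then at most

$$\theta e^{p_*-1}\le\theta^{1/p_*}\le t^q,$$

by the hypothesis $\kappa\le p_*q$. As $\theta\le t^q$, Lemma 4 gives $\tilde D_{-\theta}\lesssim t^q$.

For fixed $\gamma$ and large $t$ we have $\gamma+\theta\ge\theta/2$. Therefore $\tilde D_\gamma\le\tilde D_{-\theta}\lesssim t^q$, and (5) gives $\tilde P_\gamma\gtrsim\theta t/t^q=t^p$. □

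This proves (e)⇒(b) in Theorem 2. The next lemma gives (e)⇒(c) and (e)⇒(d).

**LEMMA 5.** *The rate states of Examples 2 and 3 occur over some product $\Lambda^l$, and over some cone of positive semidefinite matrices.*

PROOF. *A lifting of $C$.* Each piece of $\Gamma$ is defined by linear inequalities and by inequalities $0\le\xi\le\zeta^{i/j}\eta^{1-i/j}$. Here $0\le i\le j$ are integers, $\xi,\zeta,\eta$ are affine functions, and $0\le\zeta,\eta\le1$.

We use the standard device of [3, Lecture 3]. Take $2^d\ge j$. The last inequality says that $\xi\ge0$ is at most the geometric mean of $i$ copies of $\zeta$, $j-i$ copies of $\eta$ and $2^d-j$ copies of $\xi$. It is therefore expressed by a binary tree of inequalities $u^2\le u'u''$, with auxiliary variables in $[0,1]$. Each of these, and each linear inequality, requires an affine vector to lie in $\Lambda$.

So each piece is the projection of a nonempty bounded set defined by such requirements. Homogenize these sets, take the product $B$ of the resulting cones, and let $\pi$ be the sum of the projections. Then $\|z\|\lesssim(\pi z)_4$ on $B$. Hence $\pi B$ is closed, and so $\pi B=C$. The cone $B$ has the form $\{z:Mz\in\Lambda^l\}$, with $M$ linear. It contains no line, so $M$ is injective. We may thus identify $B$ with $\Lambda^l\cap S$, where $S$ is the subspace spanned by $MB$.

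*An interior point.* Let $z^0$ be relatively interior to $B$. If a block of $z^0$ is zero, that block vanishes on $S$, and we delete it. If a block of $z^0$ is a nonzero boundary vector $a$ of $\Lambda$, then $a$ spans an extreme ray. On $S$ that block then equals $\ell(z)a$ with $\ell$ linear, and we replace it by $\ell(z)(1,0,1)$. These changes are linear isomorphisms of $S$ which preserve the description $B=\Lambda^l\cap S$. After them $z^0$ is interior to $\Lambda^l$.

Since $\Lambda$ is linearly isomorphic to the cone of $2\times2$ positive semidefinite matrices, we may also regard $S$ as a space of block diagonal matrices. Thus $B=\mathcal K\cap S$ with $z^0\in S\cap\operatorname{int}\mathcal K$, where $\mathcal K$ is either $\Lambda^l$ or the semidefinite cone of order $2l$. Scale $z^0$ so that the unit ball about it lies in $\mathcal K$.

*Comparison of the profiles.* Let $N$ be the orthogonal projector onto $S^\perp$, and extend $\pi$ linearly. With $A,b,c$ as in (7), consider

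$$\sup\,(c,\pi z)\quad\text{subject to}\quad A\pi z=b,\quad Nz=0,\quad z\in\mathcal K .$$

Every $x\in C$ equals $\pi z$ for some $z\in\mathcal K$ with $Nz=0$ and $\|z\|\lesssim\|x\|$. Conversely, for $z\in\mathcal K$ the point $z-Nz+\|Nz\|z^0$ lies in $B$. Its image $x\in C$ satisfies $\|x\|\lesssim\|z\|$ and $\|x-\pi z\|\lesssim\|Nz\|$.

These two correspondences show that the minima (1) for the two programs agree up to constant factors. They also show that the maxima (4) agree up to constant factors and a term $O(1/t)$. By Lemma 1 the profiles are equivalent. □

### *Part 2. The impossible states*

**LEMMA 6.** *For any pair, any $x\in C$, any $\lambda\ge0$ and any real $\gamma$,*

$$P_\gamma(t)\le\max\{1,\ \|x\|,\ t\rho(x,1),\ t(\gamma-\lambda-(c,x))\}+\lambda t/D_\gamma(t).$$

PROOF. If $D_\gamma(t)=1$, insert $x$ in (1). Otherwise Lemma 1 provides $u\in C$ and $\tau\ge0$ with

$$(c,u)-\gamma\tau=1,\qquad \|u\|+t\rho(u,\tau)\le t/D_\gamma(t).$$

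The point $x'=(x+\lambda u)/(1+\lambda\tau)$ lies in $C$ and satisfies

$$\|x'\|\le\|x\|+\lambda\|u\|,\qquad \rho(x',1)\le\rho(x,1)+\lambda\rho(u,\tau),\qquad \gamma-(c,x')=\frac{\gamma-\lambda-(c,x)}{1+\lambda\tau}.$$

Insert $x'$ in (1). □

**LEMMA 7.** *The profile of any pair is admissible, with $K=4+2\|b\|+2\|c\|$.*

PROOF. (R1) is Lemma 2. (R4) holds because a feasible point has a finite objective value. By symmetry it suffices to prove one half of (R2) and one half of (R3).

For (R2), apply Lemma 6 with $\lambda=\gamma-\delta$ to a point attaining $P_\delta(t)$.

For (R3), put $r=D_0(t)$. The choice $y=0$ shows that $r\le(1+\|c\|)t$. Let $x$ attain $F(r)$, so that $\|x\|\le F(r)$ and $\rho(x,1)\le F(r)/r$. Lemma 6, with $\gamma=0$ and $\lambda=\|c\|F(r)$, gives

$$P_0(t)\le F(r)\max\{1,t/r\}+\|c\|F(r)\,t/r\le(1+2\|c\|)\,tF(r)/r.\qquad\square$$

**LEMMA 8.** *If $C$ is semialgebraic, the pair has indices, and they are of the first or second kind.*

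PROOF. By the Tarski–Seidenberg theorem, $F$, $G$ and the functions $(\gamma,t)\mapsto P_\gamma(t),D_\gamma(t)$ are semialgebraic. So the graph of each member of the profile lies on a plane algebraic curve, whose degree is at most some $d$ independent of $\gamma$. By the Newton–Puiseux expansion at infinity, each member is asymptotic to a positive multiple of $t^{i/j}$, with integers $|i|,j\le d$. The exponents lie in $[0,1]$ because the members are rates. Thus the pair has indices.

Suppose that $p(\gamma)+q(\gamma)>1$ at some real $\gamma$. Then $\Pi_\gamma(t)\to\infty$, and Lemma 3 applies to any fixed $\delta$ once $t$ is large. It gives

$$p(\delta)\le p(\gamma),\qquad q(\delta)\le q(\gamma),\qquad p(\delta)+q(\delta)\ge p(\gamma)+q(\gamma).$$

So $p$ and $q$ are constant on $R$. Comparing exponents in (6) gives $p+q-1\le\min\{p_*q,q_*p\}$. This is the second kind.

Suppose instead that $p+q\le1$ on $R$. Near a point where both are continuous they are constant, and (5) forces $p+q=1$ there. Conversely, if $p(\gamma)+q(\gamma)=1$, then $\Pi_\gamma$ is bounded away from zero. The preceding argument then applies to all $\delta$ near $\gamma$, so $p$ and $q$ are continuous at $\gamma$. Hence $p+q<1$ at each discontinuity. The conditions on $p_*$ and $q_*$ are (R4). This is the first kind. □

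Lemma 7 and Example 1 prove Theorem 1. In Theorem 2, Lemma 8 gives the first assertion and (a)⇒(e). Part 1 shows that (e) implies (b), (c) and (d), and each of these implies (a). □

## 2. Remarks

(i) The exclusions in the classical table follow from (5) and (6), for every closed convex cone. Let $v^*$ be the value of (II), and let (I) be AC. For $\gamma<v^*$ we have $D_\gamma\to\infty$, so that

$$P_\gamma/t\lesssim F(D_\gamma)/D_\gamma\to0 .$$

For $\gamma>v^*$, (5) gives $P_\gamma\gtrsim t$. The asymptotic value of (I) is therefore $v^*$, which is Duffin's theorem, and symmetrically for (II). If one problem is CONS and the other SINC, (6) shows that the first is UBD. These facts leave only the eleven states of the table.

(ii) When either problem is consistent, (6) says that $P_\gamma D_\gamma\lesssim t$. This can fail in state 11, and (R3) governs the excess. For instance, the direct sum of Examples 3 and 5 of [1] is

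$$\sup\,(-x_1-x_2')\quad\text{subject to}\quad x_2=1,\quad x_3=x_3'=0,\quad x,x'\in\Lambda .$$

A point at which the maximum in (1) equals $P\le t/2$ has $x_1\ge t/(8P)$ and $|x_2'|\le P\sqrt{2/t}$. For $P\ge\sqrt t$ these bounds can be met up to constant factors. Hence $p_*=1/2$ and $p=3/4$. In the dual the only obstacle is the constraint $(0,1,y')\in\Lambda$, whose error is of order $1/y'$ as $y'\to\infty$. Hence $q_*=q=1/2$, and $p+q-1=p_*q$ holds with equality.

(iii) Neither $n=4$ nor $m=2$ can be lowered in Theorem 1. In state 11, neither $AC$ nor the orthogonal projection of $C^*$ on $\ker A$ is closed. A convex cone that contains $0$ and lies in a line is closed. So the rank and the nullity of $A$ are both at least $2$.

(iv) In both theorems the cone depends on the state to be realized. In particular, so do the number of factors in Theorem 2(c) and the matrix order in Theorem 2(d). The rate states of one fixed cone are not determined here.
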